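# One Neuron Suffices for Relational Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short proof that Relational Pooling (RP), the graph representation of Murphy, Srinivasan, Rao and Ribeiro (2019), has maximal representation power. The proof compares an average with its largest term and uses no outside result. It exhibits the pooled network, which is a single neuron, and the statement for universal approximators follows by perturbation. The same comparison handles graphs of all sizes at once, and shows that RP over one message-passing layer is strictly more powerful than the Weisfeiler-Lehman (WL) test.

## 1. Introduction

A model for molecules or networks should ignore how vertices are numbered and retain everything else. Message-passing graph neural networks (WL-GNNs) meet only the first requirement, since they confuse every pair of graphs that the WL test confuses (Xu et al., 2019; Morris et al., 2019). RP averages a function $f$ over all numberings of the vertices. The main theorem of Murphy et al. (2019b, Theorem 2.1) says that this average meets both requirements when attributes come from a finite set and $f$ is sufficiently expressive, for instance a universal approximator.

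The original proof makes $f$ output a one-hot vector with a coordinate for every labeled graph. A shorter standard argument makes $f$ output the index of the graph's isomorphism class. Both prescribe a table with one entry per graph, and both then need an approximation theorem to turn the table into a network.

Here we remove the table and the approximation theorem. If the values of $f$ are far enough apart, then the largest term decides which of two averages is greater. Nonisomorphic graphs have no relabeling in common, so their averages differ. The exponential of a linear function already spreads its values far enough.

*Contributions.* (1) We prove the theorem of Murphy et al. by one chain of inequalities, with an explicit neuron as $f$. (2) We also cover graphs of unbounded order, whereas the original proof fixes a bound. (3) We obtain their second theorem, that RP-GNN is strictly more expressive than WL-GNN, from the same inequalities. The ingredients are classical, and Section 3 attributes them.

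## 2. Relational Pooling

**Notation.** A graph $G$ has vertices $1,\dots,n$, where $n=|G|\ge 1$, and may be directed. It consists of a tensor $\mathbf A$, holding the adjacency matrix $A$ and any edge attributes, and a matrix $X$ of vertex attributes. Attribute dimensions are fixed. Renaming the vertices by a permutation $\pi\in\Pi_n$ gives the *relabeling* $G_\pi$. Two graphs are *equal* if their arrays are equal, and *isomorphic* if one is a relabeling of the other. In particular, isomorphisms preserve attributes.

Given a finite set of attribute values, let $\Omega_\infty$ be the set of all graphs with those attributes. Let $\Omega_N$ be the finite subset with at most $N$ vertices. The list $\mathrm{vec}(G)$ of the entries of $\mathbf A$ and $X$ determines $G$. On $\Omega_N$ we pad it to a common length $D$ and record the order:
$$x(G)=(\mathrm{vec}(G),0,\dots,0,|G|)\in\mathbb R^D .$$
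Any other injective encoding would also do.

**Joint RP.** For a function $f$ that may depend on the numbering, the RP representation is
$$\bar f(G)=\frac1{|G|!}\sum_{\pi\in\Pi_{|G|}} f(G_\pi). \tag{1}$$
We take $f$ to be real-valued. For vector outputs, apply our results to one coordinate.

**Separate RP.** For bipartite graphs, one averages only over permutations that preserve the two sides. Number one side first and store each vertex's side as an attribute. Our proofs then apply unchanged, because they use only that the permutations form a group with at most $|G|!$ elements.

### 2.1. Representation Power of a Single Neuron

Following Murphy et al., call $\bar f$ *most-expressive* on a set of graphs if, on that set, $\bar f(G)=\bar f(H)$ holds exactly when $G$ and $H$ are isomorphic. Every isomorphism-invariant target $y$ then has the form $\rho\circ\bar f$, since $\rho(\bar f(G)):=y(G)$ is well defined.

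A class of functions is a *universal approximator* on $\Omega_N$ if it approximates every real function on $\Omega_N$ arbitrarily well. This includes any class that is universal on compact subsets of $\mathbb R^D$.

**Theorem 2.1.** *Let vertex and edge attributes come from a finite set, and let $N\ge1$.*

*(a) There is $w\in\mathbb R^D$ such that the neuron $f(G)=\exp(w\cdot x(G))$ makes $\bar f$ most-expressive on $\Omega_N$.*

*(b) So does every function sufficiently close to this neuron on $\Omega_N$, and hence some member of every universal approximator.*

*(c) There is one explicit function $f$ that makes $\bar f$ most-expressive on all of $\Omega_\infty$.*

Part (b) is the theorem of Murphy et al. in the setting of their proof. Part (a) shows how little "sufficiently expressive" needs to mean, and part (c) removes the bound on the order. The proofs, given in the Supplementary Material, rest on one property.

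*Definition 2.1 (Steep functions).* A positive function $f$ on a set of graphs is *steep* if
$$f(G)>|G|!\,f(H)\quad\text{whenever } G\ne H \text{ and } f(G)\ge f(H). \qquad\Diamond$$

This condition does not mention isomorphism, so we can verify it without knowing which graphs are isomorphic.

### 2.2. Other Architectures

*Logistic neurons.* Let $\sigma(t)=1/(1+e^{-t})$. As $b\to\infty$, we have $e^b\sigma(t-b)\to e^t$. Positive constant factors do not affect separation. By Theorem 2.1(b), the single logistic neuron $\sigma(w\cdot x(G)-b)$ therefore works for large $b$.

*GNNs.* A WL-GNN repeatedly updates the state of each vertex from its own state and the multiset of its neighbors' states. It then reads out a function of the multiset of vertex states. As in the recursion of Murphy et al., edge attributes are not read, so here we consider graphs with vertex attributes only.

An *RP-GNN* is Equation 1 with $f$ a WL-GNN started from $h_u=(X_u,e_u)$, where $e_u\in\mathbb R^N$ is the one-hot identifier of vertex $u$. Giving the identifiers zero weight recovers the underlying WL-GNN.

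**How much message passing does RP need?** One layer of the Graph Isomorphism Network (GIN; Xu et al., 2019) is enough:
$$z_u=(1+\epsilon)h_u+\sum_{v}A_{uv}h_v,\qquad f(G)=\psi\Big(\sum_u\phi(z_u)\Big). \tag{2}$$
The output map $\psi$ acts before the average over permutations, as it does in the last step of the original proof.

**Theorem 2.2.** *Let $\Omega$ be the set of graphs with at most $N$ vertices and vertex attributes in a set $S$. Take $\epsilon=N$ in Equation 2.*

*(a) If $S$ is finite, then $\bar f$ is most-expressive on $\Omega$ for some $\phi$ and $\psi$ that are each one exponential neuron. They may also be taken to be ReLU networks.*

*(b) If $S$ is countable, then $\bar f$ is most-expressive on $\Omega$ for some functions $\phi$ and $\psi$.*

*(c) RP-GNNs, and already those built on GIN, separate every pair of graphs that a WL-GNN or the WL test separates. They also separate a pair that neither can.*

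Part (c) is Theorem 2.2 of Murphy et al. As in their proof, it compares model classes, so the weights may be chosen.

### 2.3. Tractability

These results concern representation only. Equation 1 still has $|G|!$ terms, and steep functions have an enormous numerical range. For a graph without symmetries, a sampled permutation finds the dominant term with probability $1/|G|!$. The construction thus yields neither a fast isomorphism test nor a guarantee for training with sampled permutations.

## 3. Related Work

Murphy et al. (2019b) developed RP from Janossy pooling (Murphy et al., 2019a). Their proof averages one-hot codes into a fingerprint of each isomorphism class and invokes Hornik et al. (1989) to approximate the codes by a network. Their proof for RP-GNN is separate. It uses two results of Xu et al. (2019) and an analysis of two circulant graphs.

The shortest earlier argument we know is the standard symmetrization argument (see Yarotsky, 2018, Proposition 2.1), whose exact version Murphy et al. also note. One numbers the isomorphism classes, approximates the class number with error below $1/2$, and observes that averaging preserves this bound. If universality is granted as a hypothesis, this takes two lines, and we do not claim to shorten that implication. However, it asks $f$ to identify the isomorphism class before any pooling. To conclude that some network works, it must be completed by a universal approximation or interpolation theorem. Our simplification is that no such step remains.

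The closest results for small networks concern multisets. Amir et al. (2023, Section 3) show that summing one generic analytic nonpolynomial neuron is injective on multisets of bounded size over a countable alphabet. Applied to multisets of relabelings, repeated to a common size, this implies the existence claim in Theorem 2.1(a). Our contribution there is the direct proof. Their argument uses a finite witness theorem based on subanalytic geometry. Bravo et al. (2024) give a simpler route to one-dimensional features, using linear independence over $\mathbb Q$, zeros of analytic functions, and a dominant-term limit. RP needs less than either result, because the relabelings of nonisomorphic graphs form *disjoint* sets, and disjoint sets already differ in their largest elements.

That observation underlies the classical canonical form that selects an extreme adjacency code (see Babai & Luks, 1983). Maxima of linear functions over relabelings appear in Chandrasekaran et al. (2012). Cahill et al. (2022, Lemma 14) show that a generic such maximum separates two given orbits. We combine this idea with the familiar bound of a sum of exponentials by its largest term. Rapidly varying weights were also used to encode sets and multisets by Zaheer et al. (2017) and Xu et al. (2019), and we reuse that device in Theorem 2.2.

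The power of vertex identifiers is well established (Loukas, 2020; Dasoulas et al., 2020; Abboud et al., 2021; Gonon et al., 2026). In particular, Zhou et al. (2023) observe, in the context of RP, that message passing with a full set of identifiers encodes the whole graph. Theorem 2.2 makes this observation explicit with two neurons.

## 4. A Worked Example

Consider the hexagon and the disjoint union of two triangles, which the WL test cannot separate. For a simple graph on six vertices, read the upper triangle of $A$ row by row as a 15-bit integer $\beta(G)$. This is linear in $A$, so $f=1000^{\beta}$ is one exponential neuron. It is steep because $1000>6!$.

Both graphs are 2-regular, so in each the largest code begins with the row $11000$. The next bit records whether the two neighbors of vertex 1 are adjacent. It is $1$ for the triangles and $0$ for the hexagon. Hence $\bar f$ is strictly larger for the triangles.

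Some nonlinearity is necessary. In both graphs, each off-diagonal entry of $A$ averages to $6/15$ over the relabelings, so no affine $f$ separates them.

## 5. Conclusions

The maximal representation power of RP follows from comparing an average with its largest term. The pooled function needs only to spread labeled graphs far apart, which one neuron can do. It would be useful to know how small the pooled network can be when its outputs are bounded and the averages must differ by a prescribed margin.

# Supplementary Material

## Proof of Theorem 2.1

*Proof.* We first show that if $f$ is steep on a set closed under relabeling, then $\bar f$ is most-expressive on that set. Isomorphic graphs give the same terms in Equation 1. Nonisomorphic graphs $G$ and $H$ have no relabeling in common. Among the relabelings of both, let $K$ maximize $f$, and say that $K$ is a relabeling of $G$. Then
$$\bar f(G)\;\ge\;\frac{f(K)}{|K|!}\;>\;\max_\pi f(H_\pi)\;\ge\;\bar f(H). \tag{3}$$
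It remains to exhibit steep functions.

(a) Take $w=(s,s^2,\dots,s^D)$. For distinct $G,H\in\Omega_N$, the difference $w\cdot x(G)-w\cdot x(H)$ is a nonconstant polynomial in $s$. For large $s$, these finitely many differences all exceed $\log N!$ in absolute value. Thus $\exp(w\cdot x(G))$ is steep.

(b) On $\Omega_N$, steepness is witnessed by finitely many strict inequalities, which survive a small change in the values of $f$.

(c) Identify the finitely many possible entries of $\mathrm{vec}(G)$ with distinct digits in a base $q\ge2$. Let $c(G)$ be the integer whose digits are $1$ followed by $\mathrm{vec}(G)$. Then $c$ is injective, and $c(G)\ge2^{n^2}>n!$ for $n=|G|$. The function $f(G)=c(G)!$ is steep, since $c(G)>c(H)$ gives
$$c(G)!\;\ge\; c(G)\cdot c(H)!\;>\;n!\cdot c(H)!. \qquad\blacksquare$$

## Proof of Theorem 2.2

*Preliminaries.* The set $Z(G)=\{z_1,\dots,z_n\}$ determines the labeled graph $G$. Indeed, apart from zero padding, $z_u$ is row $u$ of
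$$[\,BX\mid B\,],\qquad B=(N+1)I+A .$$
Row $u$ of $B$ has exactly one entry greater than $1$, in position $u$. So the $z_u$ are distinct and can be put back in order, which recovers $A$ and $BX$. The matrix $B$ is strictly diagonally dominant and hence invertible, which recovers $X$.

*Proof.* Write $g(G)=\sum_{z\in Z(G)}\phi(z)$. By Equation 3, parts (a) and (b) follow once $\psi\circ g$ is steep.

(a) Only finitely many vectors $z$ occur. Choosing weights as in Theorem 2.1(a), take $\phi(z)=\exp(a\cdot z)$ with any two of its values on these vectors differing by a factor greater than $2$. Each value then exceeds the sum of all smaller ones, so different sets have different sums. Hence $g$ is injective on the finite set $\Omega$. For large $t$, the values of $tg$ are more than $\log N!$ apart, and $\exp(tg)$ is steep.

Each of the two exponentials is evaluated at only finitely many real numbers. Replacing it by its piecewise linear interpolant, a ReLU network with one hidden layer, leaves $f$ unchanged on $\Omega$.

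(b) Only countably many vectors $z$ occur. List them without repetition and let $\phi$ send the $k$th to $2^{N^2+k}$. By uniqueness of binary expansions, $g$ is injective, and its values are integers greater than $N!$. Thus $g(G)!$ is steep, as in Theorem 2.1(c).

(c) A pair separated by a WL-GNN or by the WL test is nonisomorphic and involves finitely many attributes, so (a) separates it. Part (a) also separates the hexagon from two disjoint triangles, with constant attributes. Both graphs are 2-regular on six vertices. By induction on the rounds, all twelve vertices have the same state in any WL-GNN and the same color in the WL test. Neither can separate this pair. $\blacksquare$

*Remark.* The original proof works with any WL-GNN whose updates and readout are injective, followed by a freely chosen output map. That case is covered as well. After one layer, the state of $u$ determines $u$, $X_u$ and the neighbors of $u$, so the readout determines $G$. The steep function in (b) is therefore a function of the readout, and Equation 3 applies.
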